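# How Many Commodities Does a Price-of-Anarchy Curve Need? Routing Games with Proportional Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let all the demands of a nonatomic routing game grow in fixed proportions. We ask whether the resulting price-of-anarchy curve is also the curve of a game with one commodity. Within the class of games with affine costs, the answer is arithmetic. If the proportions are rational, or if all costs are strictly increasing, then some acyclic single-commodity network without route restrictions has the same equilibrium cost, optimum cost, and price of anarchy at every demand. In general, such a network exists if and only if certain ratios between consecutive kinks are rational. For every $k$ there is an affine game with $k$ commodities and one congestible edge whose curve is not produced by any affine game with fewer commodities. More precisely, when route restrictions are allowed, the proportions $r'$ produce all the curves of affine games with proportions $r$ if and only if $r$ is a multiple of $Mr'$ for a nonnegative integer matrix $M$. These obstructions disappear under approximation: for arbitrary costs with $x\,c(x)$ convex, one commodity reproduces the equilibrium and optimum costs to any accuracy on compact ranges of positive demand.

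## 1. Introduction

The price of anarchy (PoA) of a traffic network is the ratio between the total travel time at a Wardrop equilibrium and the least possible total travel time. Real networks serve many origin-destination pairs, or commodities. To see how efficiency depends on traffic, one usually multiplies the whole demand matrix by a factor $t$ and plots the PoA against $t$. The plot has kinks, which arise when the set of shortest paths changes.

Cominetti, Dose, and Scarsini (2024b) determined the direction of these kinks, for affine costs and for smooth costs with positive derivative. If the set of shortest paths expands or contracts, the larger one-sided derivative lies on the side of the smaller set. They also showed that this rule can fail when the demands do not keep fixed proportions. They concluded that proportional demand makes a multi-commodity game behave like a single-commodity one.

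This paper asks how literally that conclusion can be taken. Given a game with proportional demand, is there a single-commodity network with *the same curve*? Or can the curve reveal that several commodities are present?

A small example shows that the question is delicate. Fix $\rho>1$. A fraction $1/\rho$ of the traffic must use an edge of cost $x$. The remaining traffic chooses between that edge and a private edge of cost $1$. At total demand $t$, the average equilibrium cost is

$$
\lambda(t)=\begin{cases}t&\text{if }0\le t\le1,\\ 1&\text{if }1\le t\le\rho,\\ 1-1/\rho+t/\rho^2&\text{if }t\ge\rho.\end{cases}
$$

For $\rho=2$ this is half the equilibrium cost of the classical Braess network, and the two games have the same PoA curve. We shall see that an affine single-commodity game with the same PoA curve exists for every rational $\rho$, and for no irrational $\rho$.

### 1.1. Our Results

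For affine costs with nonnegative coefficients we obtain three results.

- We characterize exactly the equilibrium cost curves of multi-commodity games and those of single-commodity networks (Theorem 4.4). The first class is described by two monotonicity conditions. The second requires one more condition, which says that certain intervals of constant cost have commensurable endpoints.
- Every game with rational proportions, and every game with strictly increasing costs, has an exact single-commodity equivalent (Corollary 4.5). The equivalent has no route restrictions, even if the original game does.
- Allowing route restrictions, we determine when one vector of proportions produces all the PoA curves of another (Theorem 4.3). In particular, every additional commodity yields new curves.

The characterization also identifies all possible sequences of kinks of the equilibrium social cost in affine games (Corollary 4.6).

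For general costs with $x\,c(x)$ convex, we prove that one commodity suffices up to an arbitrarily small error, using only zero-cost edges and rescaled copies of the original costs (Theorem 3.1). We do not settle exact equivalence for nonlinear costs.

### 1.2. Related Work

The model goes back to Wardrop (1952), and its variational form to Beckmann et al. (1956). Roughgarden and Tardos (2002) bounded the PoA for affine costs. Roughgarden (2003) showed that, under mild conditions on a class of costs, simple single-commodity networks already give the worst value of the PoA. That result concerns one extremal number, whereas we reproduce the entire curve of a given game.

The dependence on demand was examined numerically by Youn et al. (2008) and O'Hare et al. (2016), and in light and heavy traffic by Colini-Baldeschi et al. (2020). For affine costs, the piecewise affine structure of equilibria is developed by Klimm and Warode (2022), Verbree and Cherukuri (2023), and Cominetti, Dose, and Scarsini (2024a). The last of these papers proves, for one commodity, that the PoA has no interior peak between breakpoints. Wang, Shao, and Wu (2026) extend the regularity theory, including a maximum principle, to the full demand space. D'Ambrosio (2026) shows that interior peaks do occur with quartic costs. These works derive properties of the curve from the network. To our knowledge, the number of commodities needed to produce a given curve has not been studied.

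Our two monotonicity conditions are not new as necessary conditions. One expresses the convexity of the Beckmann value. The other is equivalent to the concavity of the average optimum cost, which Acemoglu, Johari, and Ozdaglar (2007) proved for affine networks with one entry and one exit.

The arithmetic obstruction is related to the theorem of Dehn (1903) that a rectangle tiled by finitely many squares has commensurable sides. As in the electrical treatment of Brooks et al. (1940), it comes from a linear system with integer coefficients. Remark 4.7 parallels the lower bounds of Kenyon (1996) on the size of such tilings.

The synthesis of piecewise linear circuits is classical (Stern, 1956; Chua and Wong, 1978), but it uses elements that have no counterpart among affine edges. Our problem is closer in spirit to that of Bott and Duffin (1949), who removed the transformers from the synthesis of Brune (1931). Here the fixed proportions play the role of transformers. The network that replaces them is inspired by those of Braess (1968) and Roughgarden (2006).

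### 1.3. Organization of the paper

Section 2 sets up the model. Section 3 treats approximation for general costs. Section 4 presents the exact results for affine costs, and Section 5 proves the characterization theorem. Appendix A proves two preliminary lemmas, and Appendix B lists the main symbols.

## 2. Network games with proportional demand

A *game* consists of the following data:

- a finite directed multigraph with edge set $\mathcal E$;
- continuous nondecreasing costs $c_e:\mathbb R_+\to\mathbb R_+$;
- finitely many commodities $h$, each with a nonempty set $\mathcal P^h$ of simple paths from its origin to its destination, these sets being pairwise disjoint;
- *rates* $r_h>0$ with $\sum_h r_h=1$.

At demand $t\ge0$, commodity $h$ distributes $tr_h$ units of flow over $\mathcal P^h$. The feasible edge loads form the set $tX$, where $X\subset[0,1]^{\mathcal E}$ is a polytope.

The set $\mathcal P^h$ need not contain all the paths between its endpoints. A *two-terminal network* is a game with one commodity, on an acyclic graph, in which all the origin-destination paths are allowed.

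### 2.1. Profiles and price of anarchy

A feasible flow is a *Wardrop equilibrium* if each commodity $h$ uses only paths of minimum cost in $\mathcal P^h$. We call this minimum $\lambda^h(t)$. The equilibria are exactly the flows whose loads attain

$$
V(t)=\min_{x\in tX}\sum_{e}\int_0^{x_e}c_e(u)\,du
$$

(Beckmann et al., 1956). The numbers $\lambda^h(t)$ do not depend on the equilibrium and are continuous in $t$ (Cominetti et al., 2024b, Lemma 3.3). The *profile* of the game is the average equilibrium cost

$$
\lambda(t)=\sum_h r_h\lambda^h(t).
$$

If $x$ is an equilibrium load at demand $t$, then

$$
c(x)\cdot x=t\lambda(t),\qquad c(x)\cdot x'\ge t'\lambda(t)\quad\text{for all }x'\in t'X. \tag{2.1}
$$

By convexity of the potential, $V(t')\ge V(t)+(t'-t)\lambda(t)$. Hence $V$ is convex, $\lambda$ is nondecreasing, and $V(t)=\int_0^t\lambda$.

The equilibrium social cost, the optimum social cost, and the PoA are

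$$
\mathsf{SC}^*(t)=t\lambda(t),\qquad \widetilde{\mathsf{SC}}(t)=\min_{x\in tX}\sum_e x_ec_e(x_e),\qquad \mathsf{PoA}(t)=\frac{\mathsf{SC}^*(t)}{\widetilde{\mathsf{SC}}(t)}.
$$

A game is *affine* if $c_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. An edge is then *congestible* if $a_e>0$. For affine games, the substitution $x\mapsto2x$ gives the known scaling law (O'Hare et al., 2016; Cominetti et al., 2024a)

$$
\widetilde{\mathsf{SC}}(t)=\tfrac12V(2t),\qquad \mathsf{PoA}(t)=\frac{2t\lambda(t)}{V(2t)}. \tag{2.2}
$$

Thus the profile determines all three curves. In an affine game, $V$ is either identically zero or positive on $(0,\infty)$. Statements about the PoA refer to the second case.

### 2.2. Admissible functions

Let $\lambda:\mathbb R_+\to\mathbb R$ be continuous and piecewise affine, with finitely many kinks $0<t_1<\dots<t_n$. Its *pieces* are the intervals $[0,t_1],[t_1,t_2],\dots,[t_n,\infty)$. They are numbered $0,\dots,n$ and have slopes $\theta_0,\dots,\theta_n$. For $t>0$ define

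$$
z(t)=\frac2t\int_0^t\lambda(u)\,du-\lambda(t),\qquad \sigma(t)=\frac{\lambda(t)-z(t)}{t}.
$$

Both depend linearly on $\lambda$, and we write $z_\lambda,\sigma_\lambda$ when needed. Away from the kinks,

$$
\lambda'+z'=\sigma,\qquad (t^2\sigma)'=2t\lambda'. \tag{2.3}
$$

It follows that $t^2z'$ is constant on each piece. It vanishes on piece $0$, and on piece $k$ it equals

$$
t^2z'(t)=\sum_{i\le k}t_i^2(\theta_{i-1}-\theta_i). \tag{2.4}
$$

**Definition 2.1.** Such a function $\lambda$ is *admissible* if $\lambda(0)\ge0$ and both $\lambda$ and $z$ are nondecreasing.

If $\lambda$ is admissible and nonconstant, then $\theta_0>0$ by (2.4), and so $\sigma>0$ by (2.3). Each piece therefore has exactly one of three types:

- *flat*, if $\lambda'=0$;
- *rigid*, if $z'=0$, that is, $\lambda'=\sigma$;
- *mixed*, if $0<\lambda'<\sigma$.

Piece $0$ is rigid. The *ratio* of a bounded flat piece $[s,s']$ is $s'/s$.

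For $s>0$, the *rigid continuation* $\lambda^{[s]}$ equals $\lambda$ on $[0,s]$ and $z(s)+\sigma(s)t$ for $t\ge s$. If $\lambda$ is admissible, so is $\lambda^{[s]}$, and its function $z$ is constant on $[s,\infty)$. If $\lambda$ is rigid on $[s,s']$, then $\lambda^{[s']}=\lambda^{[s]}$.

The next two lemmas are proved in Appendix A. The first explains the terminology.

**Lemma 2.2.** *The profile of an affine game is admissible, and $z(t)=b\cdot x/t$ is the average free-flow time at any equilibrium load $x$. If the profile is nonconstant, then:*

*(a) along a flat piece, the equilibrium load of each congestible edge is constant;*

*(b) for each rigid piece there is a flow $f$ of demand $1$ such that $tf$ is an equilibrium for all $t$ in the piece.*

**Lemma 2.3.** *Consider two affine games with nonzero profiles, the first of which has a kink. They have the same PoA curve if and only if their profiles are proportional.*

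## 3. Approximation by one commodity

Merging all the origins and all the destinations lets users switch between commodities. To prevent this, we record in the vertices an approximate count of the edges that a user has crossed.

**Theorem 3.1.** *Consider a game in which every function $x\mapsto xc_e(x)$ is convex. There is a sequence of two-terminal networks whose equilibrium and optimum social costs converge to those of the game, uniformly on compact subsets of $(0,\infty)$. Each edge cost in these networks is zero or has the form $\kappa c_e(x/\eta)$ with $\kappa,\eta>0$. In particular, the PoA converges uniformly on every compact set where $\widetilde{\mathsf{SC}}>0$.*

*Proof.* Let $y^j$ range over the vertices of $X$. Fix an integer $N\ge1$ and put

$$
n^j=\lfloor Ny^j\rfloor,\quad L=N^3,\quad I=\{0,\dots,N^2-1\}^{\mathcal E},\quad B=\{0,\dots,N^2+N\}^{\mathcal E}.
$$

The ratio $\omega=|B|/|I|$ tends to $1$ as $N\to\infty$.

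The network has an origin $\mathsf O$, a destination $\mathsf D$, and vertices $(i,u)$ with $0\le i\le L$ and $u\in B$. Zero-cost edges join $\mathsf O$ to every $(0,u)$, and every $(L,u)$ to $\mathsf D$. For $i<L$ we add the following edges whenever both endpoints exist:

- an *$e$-edge* from $(i,u)$ to $(i,u+\mathbf 1_e)$, with cost $c_e(x|I|/N)/(NL)$;
- a zero-cost edge from $(i,u)$ to $(i+1,u-n^j)$, for each $j$.

Let $\Psi_e(x)$ denote either $\int_0^xc_e$ for all $e$, or $xc_e(x)$ for all $e$. In both cases $\Psi_e$ is convex, nondecreasing, and zero at $0$. Put $W(t)=\min_{y\in X}\sum_e\Psi_e(ty_e)$, and let $W_N(t)$ be the corresponding minimum in the new network. There are at most $L|B|$ $e$-edges. One with load $x$ contributes $\Psi_e(x|I|/N)/(L|I|)$ to the objective.

*Upper bound.* For each $j$, fix a sequence of unit steps from $0$ to $n^j$. Given $u\in I$, consider the path that, in every layer $i<L$, follows these steps from $(i,u)$ to $(i,u+n^j)$ and then moves to $(i+1,u)$. For fixed $j$, an $e$-edge lies on at most $n^j_e$ of these $|I|$ paths.

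Given $y=\sum_j\pi_jy^j\in X$, send $t\pi_j/|I|$ along each path associated with $j$. Every $e$-edge then has load at most $tNy_e/|I|$. Therefore $W_N(t)\le\omega W(t)$.

*Lower bound.* Take any path from $\mathsf O$ to $\mathsf D$. Let $j_1,\dots,j_L$ be the indices of its changes of layer, and put $\bar y=\frac1L\sum_iy^{j_i}\in X$. Its number of $e$-edges is at least

$$
\sum_in_e^{j_i}-(N^2+N)\ge NL(\bar y_e-3/N).
$$

Now average over the paths of an arbitrary flow of demand $t$. We obtain $y\in X$ such that, for every $e$, the total load on the $e$-edges is at least $tNL(y_e-3/N)_+$. Apply Jensen's inequality to these loads, padded with zeros to $L|B|$ terms. This gives

$$
W_N(t)\ge\omega\min_{y\in X}\sum_e\Psi_e\big(t(y_e-3/N)_+/\omega\big).
$$

By uniform continuity, $W_N\to W$ uniformly on bounded intervals. The second choice of $\Psi_e$ gives the convergence of the optimum costs. The first gives the convergence of the Beckmann values. When differentiable convex functions converge pointwise to a differentiable convex function on an open interval, their derivatives converge uniformly on compact subsets (Rockafellar, 1970, Theorem 25.7). So the profiles converge as well. ∎

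The construction preserves the class of polynomials of degree at most $d$ with nonnegative coefficients. It also preserves the class of costs $ax^d+b$ with $a,b\ge0$.

## 4. Exact equivalence for affine costs

We begin with games whose rates can be read from their profile.

**Example 4.1 (bottleneck games).** Take rates $r_1,\dots,r_k$ and thresholds $0<\xi_1<\dots<\xi_{k-1}$. All the commodities have the same destination. Each has its own origin, from which it reaches at zero cost a shared edge that leads to the destination. The shared edge has cost $\theta x+\beta$, with $\theta>0$ and $\beta\ge0$. Each commodity $h<k$ also has a direct edge of constant cost $\theta\xi_h+\beta$.

Put $w_j=r_{j+1}+\dots+r_k$, $\xi_0=0$, and $\xi_k=\infty$. The equilibria are as follows.

- For $\xi_j/w_j\le t\le\xi_{j+1}/w_j$, commodities $1,\dots,j$ use their direct edges and the others use the shared edge. This piece is rigid.
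- For $\xi_j/w_{j-1}\le t\le\xi_j/w_j$, commodity $j$ splits so that the shared edge has load $\xi_j$. This piece is flat, with ratio $w_{j-1}/w_j$.

We may also give commodity $k$ a direct edge, with a finite threshold $\xi_k>\xi_{k-1}$. This adds a final unbounded flat piece.

A *staircase* of a profile is a sequence of consecutive pieces $R_0,F_1,R_1,\dots,F_{k-1},R_{k-1}$, with $k\ge2$, in which the $R_j$ are rigid and the $F_j$ are flat. Let $\rho_j$ be the ratio of $F_j$, and set

$$
w_0=1,\qquad w_j=\frac1{\rho_1\cdots\rho_j}\quad(0<j<k),\qquad w_k=0.
$$

The *signature* of the staircase is the vector $d=(w_{j-1}-w_j)_{j=1}^k$. For $k\ge2$, the profile of a bottleneck game has a staircase with signature $r$.

For positive vectors $d$ and $r$, write $d\preceq r$ if $Mr=\kappa d$ for some $\kappa>0$ and some matrix $M$ with nonnegative integer entries.

**Lemma 4.2.** *In an affine game with rates $r$, the signature $d$ of every staircase satisfies $d\preceq r$.*

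*Proof.* Let $f^j$ be the flow that Lemma 2.2(b) associates with $R_j$, and let $y^j$ be its load. Applying Lemma 2.2(a) to the endpoints of each $F_j$, we get

$$
y^j_e=w_jy^0_e\quad\text{for every congestible edge }e. \tag{4.1}
$$

Put $v_e=a_ey_e^0$. For $t\in R_j$, the vector of equilibrium edge costs is $b+tw_jv$. Since $R_0$ is not flat, $v_{e_0}>0$ for some edge $e_0$. Write $v(p)=\sum_{e\in p}v_e$. For each commodity $h$, the following hold.

1. All the paths of $h$ used by $f^j$ have the same length $v(p)$. Indeed, their costs agree for all $t\in R_j$.
2. If $p,p'\in\mathcal P^h$ are used by $f^{j-1}$ and $f^j$ respectively, then $v(p)\ge v(p')$. Indeed, there are $\xi<\xi'$ such that $p$ is shortest for $b+\xi v$ and $p'$ is shortest for $b+\xi'v$. Adding the two optimality inequalities gives the claim.

Consider all the nonnegative vectors $\hat v$, supported on the congestible edges, that satisfy properties 1 and 2 and $\hat v_{e_0}\ge1$. They form a polyhedron with integer data, which contains a multiple of $v$. It therefore has a rational vertex. Clearing denominators, we obtain an integer vector $\hat v$ in the polyhedron.

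Let $A^j_h$ be the common $\hat v$-length of the paths of $h$ used by $f^j$, and put $A_h^k=0$. The numbers $M_{jh}=A^{j-1}_h-A^j_h$ are nonnegative integers. With $\kappa=\hat v\cdot y^0>0$, equation (4.1) gives

$$
\sum_hr_hA_h^j=\hat v\cdot y^j=\kappa w_j\qquad(0\le j<k).
$$

Taking differences yields $Mr=\kappa d$. ∎

**Theorem 4.3.** *For rate vectors $r$ and $r'$, possibly of different dimensions, the following are equivalent:*

*(a) $r\preceq r'$;*

*(b) every profile of an affine game with rates $r$ is the profile of an affine game with rates $r'$;*

*(c) every PoA curve of an affine game with rates $r$ is the PoA curve of an affine game with rates $r'$.*

*Moreover, if $r_1,\dots,r_k$ are linearly independent over $\mathbb Q$, then no affine game with fewer than $k$ commodities has the PoA curve of a bottleneck game with rates $r$.*

*Proof.* Suppose that $Mr'=\kappa r$, and let the integer $N$ be at least as large as every column sum of $M$. Given a game with rates $r$, place $N$ copies of its graph between consecutive junction vertices, and give the copies of edge $e$ the cost $c_e(Nx/\kappa)/\kappa$. For each copy, add zero-cost edges from the preceding junction to its origins and from its destinations to the following junction. Add also a zero-cost bypass between these two junctions.

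A new commodity $h'$ has a private origin, joined at zero cost to the first junction, and travels to the last junction. Its allowed paths are those that, for each $h$, cross exactly $M_{hh'}$ copies along paths of $\mathcal P^h$, and bypass all the remaining copies.

Let $f$ be an equilibrium of the original game at $t>0$. Let each new commodity assign these roles to the copies uniformly at random. In a copy with role $h$, let it choose $p\in\mathcal P^h$ with probability $f_p/(tr_h)$. Every copy then carries the flow $\kappa f/N$, so its edge costs are the original equilibrium costs divided by $\kappa$. Every path used by $h'$ costs $\sum_hM_{hh'}\lambda^h(t)/\kappa$, and no allowed path costs less. Averaging with the weights $r'_{h'}$ gives $\lambda(t)$. Thus (a) implies (b).

By (2.2), (b) implies (c). Next, suppose that an affine game with rates $r'$ has the PoA curve of a bottleneck game with rates $r$. If $k=1$, then $r\preceq r'$ holds trivially. If $k\ge2$, the two profiles are proportional by Lemma 2.3, so they have the same staircases, and Lemma 4.2 gives $r\preceq r'$. This shows that (c) implies (a). It also gives the last assertion, because the $k$ independent numbers $\kappa r_h$ lie in the rational span of the coordinates of $r'$. ∎

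The construction just given relies on route restrictions. Our main theorem, proved in Section 5, shows that for one commodity they can be dispensed with. It also shows that Lemma 4.2 is the only obstacle to using a single commodity.

**Theorem 4.4.** *Let $\lambda:\mathbb R_+\to\mathbb R$.*

*(i) The function $\lambda$ is the profile of an affine game if and only if it is admissible.*

*(ii) The following are equivalent:*

- *(a) $\lambda$ is the profile of an affine two-terminal network;*
- *(b) $\lambda$ is the profile of an affine game with rational rates;*
- *(c) $\lambda$ is admissible, and every flat piece adjacent to two rigid pieces has a rational ratio.*

**Corollary 4.5.** *Consider an affine game in which all the rates are rational or all the edges are congestible. Some affine two-terminal network has the same equilibrium social cost, optimum social cost, and PoA at every demand.*

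*Proof.* By (2.2) it suffices to match the profile, which we may assume to be nonconstant. For rational rates, apply Theorem 4.4(ii). If all the edges are congestible, Lemma 2.2(a) would make $t\lambda(t)$ constant along a flat piece. This is impossible, because $\lambda$ is a positive constant there. So there are no flat pieces, and condition (c) holds. ∎

The theorem of Cominetti et al. (2024b) gives the sign of an individual kink of $\mathsf{SC}^*$. We can now say how different kinks may be combined.

**Corollary 4.6.** *Let $0<t_1<\dots<t_n$, and let $\Delta_1,\dots,\Delta_n$ be nonzero real numbers. There is an affine game in which $(\mathsf{SC}^*)'$ jumps by $\Delta_i$ at $t_i$, and has no other jumps, if and only if*

$$
\sum_{i\le k}t_i\Delta_i\le0\qquad\text{for }k=1,\dots,n.
$$

*In that case the game can be chosen to be a two-terminal network.*

*Proof.* We have $\Delta_i=t_i(\theta_i-\theta_{i-1})$. By (2.4), the inequalities say exactly that $z$ is nondecreasing, so they are necessary. Conversely, take $\lambda(0)=0$ and choose $\theta_0$ so large that all the slopes are positive. Then $\lambda$ is admissible and has no flat pieces, so Theorem 4.4(ii) applies. ∎

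**Remark 4.7.** The size of a single-commodity equivalent cannot be bounded in terms of the size of the original graph. Suppose that an affine single-commodity game with $\nu$ congestible edges has a staircase $R_0,F_1,R_1$. The polyhedron in the proof of Lemma 4.2 has $\nu$ variables and data in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the integer vector $\hat v$ can be chosen with entries at most $\nu^{\nu/2}$. Since $\rho_1=A^0/A^1$, the numerator of $\rho_1$ in lowest terms is at most $\nu^{1+\nu/2}$. In the example of the introduction, a ratio with numerator $p$ therefore requires $\Omega(\log p/\log\log p)$ congestible edges.

**Remark 4.8.** Our equivalences concern the cost curves. The networks that we construct contain zero-cost edges, and their sets of shortest paths may also change at demands where the profile has no kink.

## 5. Proof of Theorem 4.4

Part (i) follows by decomposing an admissible function into profiles of bottleneck games. For part (ii) we build the network from left to right. We realize the rigid continuation $\lambda^{[s]}$ and show how to advance $s$.

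*Proof of Theorem 4.4(i).* Necessity is part of Lemma 2.2. For sufficiency we may assume that $\lambda$ is nonconstant.

Suppose first that $\lambda$ has no mixed pieces. It is then determined by its first piece and by the endpoints of its flat pieces $[s_j,s_j']$. In Example 4.1, choose $\theta$ and $\beta$ to match the first piece, and set $w_j=w_{j-1}s_j/s'_j$ and $\xi_j=w_{j-1}s_j$. These thresholds increase, because $w_js_{j+1}>w_js_j'=\xi_j$. If the last piece is flat, use the variant in which the last commodity has a direct edge. The resulting game has profile $\lambda$.

In general, we define random functions $\Lambda_0,\dots,\Lambda_n$. Let $\Lambda_0$ be the affine extension of the first piece of $\lambda$. Let $\Lambda_i$ agree with $\Lambda_{i-1}$ on $[0,t_i]$. Independently of the earlier choices, continue it rigidly with probability $\theta_i/\sigma_\lambda(t_i)\in[0,1]$, and as a constant otherwise. Every outcome is admissible and has no mixed pieces.

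If the mean of $\Lambda_{i-1}$ equals $\lambda$ on $[0,t_i]$, then the linearity of $\sigma$ shows that the mean slope of $\Lambda_i$ after $t_i$ is $\theta_i$. By induction, $\lambda$ is the mean of $\Lambda_n$.

For each outcome, of probability $\alpha>0$, take its bottleneck game, multiply the rates by $\alpha$, and replace every cost $c(x)$ with $c(x/\alpha)$. The disjoint union of these games has profile $\lambda$. ∎

Let $\mathcal N$ be the set of profiles of affine two-terminal networks.

**Lemma 5.1.** *The set $\mathcal N$ contains the affine functions with nonnegative coefficients and has the following properties.*

*(a) If $g\in\mathcal N$, $\kappa\ge0$, and $\eta>0$, then $\kappa g(\cdot/\eta)\in\mathcal N$.*

*(b) If all the edge costs of a two-terminal network belong to $\mathcal N$, so does its profile. In particular, $\mathcal N$ is convex.*

*(c) Given $g_1,g_2\in\mathcal N$ and $\alpha\in(0,1)$, there is $g\in\mathcal N$ such that*

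$$
g(\alpha x_1+(1-\alpha)x_2)=g_1(x_1)\quad\text{whenever }g_1(x_1)=g_2(x_2).
$$

*Proof.* For (a), rescale all the edge costs. For (b), replace each edge of cost $g$ with an affine two-terminal network of profile $g$. When a flow $x$ crosses this subnetwork, its least potential is $\int_0^xg$. So the replacement leaves $V$ unchanged. Convexity follows from (a) by connecting networks in series. For (c), connect $g_1(\cdot/\alpha)$ and $g_2(\cdot/(1-\alpha))$ in parallel. ∎

We call $g$ in (c) the *parallel mixture* of $g_1$ and $g_2$ with weight $\alpha$. At each cost level, it averages the demands that produce that cost.

The next network lets the same $pq$ edges be used either as $q$ routes of length $p$ or as $p$ routes of length $q$.

**Lemma 5.2.** *Let $g,\gamma\in\mathcal N$, and let $\rho>1$ be rational. There is $G\in\mathcal N$ such that*

$$
G\big(x+(\rho-1)y\big)=\frac1\rho\,g(x)+\Big(1-\frac1\rho\Big)\min\{g(x),\gamma(y)\} \tag{5.1}
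$$

*whenever $0\le y\le x$ and one of the following holds:*

- *$y=0$ and $g(x)\le\gamma(y)$;*
- *$g(x)=\gamma(y)$;*
- *$y=x$ and $g(x)\ge\gamma(y)$.*

*Proof.* Write $\rho=p/q$ with integers $p>q\ge1$. Take $pq$ disjoint *main edges* $e_0,\dots,e_{pq-1}$ of cost $g$. Give $e_i$ the level $\lfloor i/q\rfloor$, give $\mathsf O$ the level $-1$, and give $\mathsf D$ the level $p$. Add a new *connector* edge for each arrow in the following routes:

$$
\begin{aligned}
&\mathsf O\to e_j\to e_{j+q}\to\dots\to e_{j+(p-1)q}\to\mathsf D,&&0\le j<q&&\text{(long routes)},\\
&\mathsf O\to e_j\to e_{j+p}\to\dots\to e_{j+(q-1)p}\to\mathsf D,&&0\le j<p&&\text{(short routes)}.
\end{aligned}
$$

Every connector increases the level, so the graph is acyclic. A connector that skips $i$ levels receives the cost $i\gamma$. The connectors of the long routes skip no level.

Consider any path from $\mathsf O$ to $\mathsf D$, and let $k$ be its number of main edges. These edges have distinct levels. Hence $k\le p$, and the connectors of the path skip $p-k$ levels in total. The quantity $\lfloor i/p\rfloor$ equals $0$ on the first main edge of the path and $q-1$ on the last. It increases by at most $1$ from one main edge to the next. Hence $k\ge q$.

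Send $x-y$ along every long route and $y$ along every short route. The total flow is $q(x+(\rho-1)y)$. Each main edge has load $x$, and each connector of a short route has load $y$. A path with $k$ main edges therefore costs

$$
kg(x)+(p-k)\gamma(y),\qquad q\le k\le p.
$$

The long routes are shortest if $g(x)\le\gamma(y)$, and the short routes are shortest if $g(x)\ge\gamma(y)$. In each of the three cases the flow is thus an equilibrium, with cost $qg(x)+(p-q)\min\{g(x),\gamma(y)\}$. Divide the demands by $q$ and the costs by $p$, and apply Lemma 5.1. ∎

We now describe how to modify the tail of a profile. Let $g\in\mathcal N$ be nonconstant, with $g=g^{[s]}$ for some $s>0$. Write $g(t)=z_0+\sigma_0t$ for $t\ge s$. A *pattern* is a continuous piecewise affine function $m$ with $m(u)=u$ on $[0,1]$. Define

$$
(g\star_sm)(t)=\begin{cases}g(t)&\text{if }t\le s,\\ z_0+\sigma_0s\,m(t/s)&\text{if }t\ge s.\end{cases}
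$$

Since $\int_0^sg=z_0s+\sigma_0s^2/2$, we have

$$
z_{g\star_sm}(su)=z_0+\sigma_0s\,z_m(u)\qquad\text{for }u\ge1.
$$

So this change of units preserves the types of the pieces beyond $s$ and commutes with rigid continuation. Call $m$ *feasible* if $g\star_sm\in\mathcal N$ for all such $g$ and $s$. By Lemma 5.1, convex combinations of feasible patterns are feasible. So are parallel mixtures, because mixing $g$ with itself on $[0,s]$ returns $g$.

For $J,K\ge0$, $\ell\ge1$, and $U>1+J+K$, let $m[J,K,\ell,U]$ be the pattern that

- equals $1$ on $[1,1+J]$;
- is affine on $[1+J,U-K]$;
- equals $\ell$ on $[U-K,U]$;
- is continued rigidly after $U$.

Put $\zeta=z_m(U)$. Beyond $U$, the graph of $m$ follows the line through $(0,\zeta)$ and $(U,\ell)$. From

$$
2\int_0^Um=1+2J+(U-1-J-K)(1+\ell)+2K\ell
$$

we obtain

$$
U(1-\zeta)=\ell+(J-K)(\ell-1). \tag{5.2}
$$

For fixed $\ell$ and $\zeta$, this equation is affine in $(J,K,U)$. This yields the following *mixing rule*. If two such patterns have the same $\ell>1$ and the same $\zeta<1$, then their parallel mixture is the pattern with the same $\ell$ and $\zeta$ and with $(J,K,U)$ averaged. Indeed, the lengths of the flat parts are averaged, and both inverse functions are affine between the levels $1$ and $\ell$. Above the level $\ell$, both inverses are proportional to the level minus $\zeta$.

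**Lemma 5.3.** *The following patterns are feasible:*

*(a) $m[0,0,1,U]$, for rational $U>1$;*

*(b) $m[0,0,\ell,U]$, for $1<\ell<U$;*

*(c) $m[J,0,\ell,U]$, for $J>0$ and $1<\ell<1+(U-1-J)/(1+J)^2$;*

*(d) $m[0,K,\ell,U]$, for $0<K\le1$ and $1<\ell<U-K$.*

*Proof.* For fixed $J,K,U$, the pattern depends affinely on $\ell$. By convexity, in (b), (c), and (d) it suffices to treat a dense set of values of $\ell$ in the stated open interval.

*Parts (a) and (b).* We may assume that $\rho=U/\ell>1$ is rational. Put $\varepsilon=1-1/\ell$, and apply Lemma 5.2 to $g$ and $\gamma(y)=g(s)+\varepsilon\sigma_0y$. Taking $y=0$ shows that $G=g$ on $[0,s]$.

Formula (5.1) is unaffected by passing to the units of the pattern. In these units $g(x)=x$ for $x\ge1$, and $\gamma(y)=1+\varepsilon y$.

For $0\le y\le\ell$, take $x=1+\varepsilon y\ge y$. The demand increases affinely from $1$ to $\rho\ell=U$, while the cost $x$ moves affinely from $1$ to $\ell$. For $x=y\ge\ell$ we have $\gamma(y)\le g(x)$, so

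$$
G(\rho x)=x/\rho+(1-1/\rho)(1+\varepsilon x).
$$

This is the line through $(U,\ell)$ with intercept $1-1/\rho$. The intercept equals $\zeta$ by (5.2), so we have obtained the required pattern.

*Part (c).* By (5.2), $\zeta$ is a nonconstant affine function of $\ell$, so we may assume that it is rational. The bounds on $\ell$ give

$$
0<U(1-\zeta)=1+(1+J)(\ell-1)<\frac U{1+J}.
$$

Thus $\rho=1/(1-\zeta)$ is rational and exceeds $1+J$.

By (a), the pattern $m_1=m[0,0,1,\rho]$ is feasible. It can also be written as $m[\rho-1,0,\ell,U_1]$, where $U_1$ is the point at which it reaches the level $\ell$. By (b), the pattern $m_2=m[0,0,\ell,\ell/(1-\zeta)]$ is feasible. By (5.2), both have the parameter $\zeta$.

Mix $m_1$ and $m_2$ with weight $J/(\rho-1)\in(0,1)$. The result has the prescribed $J,K,\ell,\zeta$. By (5.2), it also has the prescribed $U$.

*Part (d).* Here $U(1-\zeta)=\ell-K(\ell-1)\in[1,\ell]$, so $0<\zeta<1$. The quotient

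$$
\frac\zeta\ell=\frac{U-K}{U\ell}-\frac{1-K}{U}
$$

is continuous and strictly decreasing in $\ell$, so we may assume that it is rational. Then $\rho=\ell/(\ell-\zeta)>1$ is rational.

Applying (a) at the point $\ell s$ instead of $s$ shows that $m_1=m[0,(\rho-1)\ell,\ell,\rho\ell]$ is feasible. By (b), so is $m_2=m[0,0,\ell,\ell/(1-\zeta)]$. By (5.2), both have the parameter $\zeta$. Since $U-K>\ell$, equation (5.2) also gives

$$
K(\ell-\zeta)=\ell-(U-K)(1-\zeta)<\ell\zeta,
$$

that is, $K<(\rho-1)\ell$. Mixing $m_1$ and $m_2$ with weight $K/((\rho-1)\ell)$ gives the required pattern. ∎

*Proof of Theorem 4.4(ii).* Condition (a) implies (b), with the single rate $1$. Assume (b). Then $\lambda$ is admissible by Lemma 2.2. A flat piece of ratio $\rho$ between two rigid pieces gives a staircase with signature $(1-1/\rho,1/\rho)$. By Lemma 4.2 this vector is proportional to a rational vector, so $\rho$ is rational. This proves (c).

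Now assume (c), with $\lambda$ nonconstant, and let

$$
S=\{s>0:\lambda^{[s]}\in\mathcal N\}.
$$

If $s\in S$ and $s'>s$, then $\lambda^{[s']}=\lambda^{[s]}\star_sm$ for a pattern $m$. We claim that $s'\in S$ in each of the following situations.

1. *The interval $[s,s']$ lies in a rigid piece.* Here $\lambda^{[s']}=\lambda^{[s]}$.
2. *It lies in a flat piece, and $s'/s$ is rational.* Use Lemma 5.3(a).
3. *It lies in a mixed piece.* The slope of $m$ after $1$ is strictly between $0$ and $\sigma_m(1)=1$. Use Lemma 5.3(b).
4. *It consists of a flat part followed by a mixed part, both of positive length.* The slope of $m$ on the mixed part is strictly between $0$ and $\sigma_m(1+J)=(1+J)^{-2}$. Use Lemma 5.3(c).
5. *It consists of a mixed part followed by a flat part, both of positive length.* Choose $s''$ in the interior of the flat part, within distance $s$ of its left endpoint, with $s'/s''$ rational. Lemma 5.3(d) gives $s''\in S$, and then situation 2 applies.

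We prove by induction that every non-flat piece, with its left endpoint removed, is contained in $S$. This holds for piece $0$, where $\lambda^{[s]}$ is affine. Let piece $i\ge1$ be non-flat.

If piece $i-1$ is non-flat, then $t_i\in S$, and situation 1 or 3 applies.

If piece $i-1$ is flat, then $i\ge2$, piece $i-2$ is non-flat, and $t_{i-1}\in S$. There are three cases.

- Piece $i$ is mixed. Then situation 4 applies with $s=t_{i-1}$.
- Piece $i$ is rigid and piece $i-2$ is mixed. Situation 5, starting in the interior of piece $i-2$, gives $t_i\in S$. Then situation 1 applies.
- Pieces $i$ and $i-2$ are rigid. By (c), $t_i/t_{i-1}$ is rational, so situation 2 gives $t_i\in S$. Then situation 1 applies.

It remains to treat the unbounded piece. Choose $s=t_n$ if this piece is flat, and any of its interior points otherwise. In both cases $s\in S$. If the piece is rigid, then $\lambda=\lambda^{[s]}\in\mathcal N$. Otherwise $\theta_n<\sigma(s)$, and we connect $\lambda^{[s]}$ in parallel with an edge of cost

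$$
\lambda(s)+\frac{\theta_n\sigma(s)}{\sigma(s)-\theta_n}\,x.
$$

This leaves the profile unchanged up to $s$ and gives it the slope $\theta_n$ afterwards. Hence $\lambda\in\mathcal N$, which is (a). ∎

## Appendix A. Missing proofs

*Proof of Lemma 2.2.* Fix a set $\mathcal R$ of paths that meets every $\mathcal P^h$. Consider the triples $(t,f,(\lambda^h)_h)$ such that $f$ is feasible at demand $t$ and vanishes outside $\mathcal R$, and each path of $\mathcal P^h$ costs at least $\lambda^h$, with equality on $\mathcal R$. They form a polyhedron. Its image under the map to $(t,\sum_hr_h\lambda^h)$ is a convex subset of the graph of $\lambda$. Finitely many such images cover the graph, so $\lambda$ is piecewise affine with finitely many pieces.

For an equilibrium load $x$ at demand $t$ we have $2V(t)-t\lambda(t)=b\cdot x$, which gives the formula for $z$. Put $Q(y)=\frac12\sum_ea_ey_e^2$. The equilibrium loads at $t>0$ are the vectors $ty$, where $y$ minimizes $Q(y)+b\cdot y/t$ over $X$. If $y$ and $y'$ are minimizers for $t$ and $t'$, then

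$$
\frac{z(t')-z(t)}{t'}\le Q(y)-Q(y')\le\frac{z(t')-z(t)}{t}.
$$

For $t<t'$ this forces $z(t)\le z(t')$. Since $\lambda$ is nonnegative and nondecreasing, it is admissible. If $z(t)=z(t')$, then also $Q(y)=Q(y')$, so $y$ is a minimizer for $t'$ as well. This proves (b).

Finally, let $x$ and $x'$ be equilibrium loads at $t$ and $t'$. By (2.1),

$$
\sum_ea_e(x_e-x_e')^2=\big(c(x)-c(x')\big)\cdot(x-x')\le(t-t')\big(\lambda(t)-\lambda(t')\big).
$$

The right-hand side vanishes on a flat piece, which proves (a). ∎

*Proof of Lemma 2.3.* Proportional profiles give the same PoA by (2.2). Conversely, suppose that the two PoA curves coincide. Since $V$ is $\mathcal C^1$, the PoA has a kink exactly where $\lambda$ does, and the derivative of $\log\mathsf{PoA}$ jumps at $t_i$ by

$$
\frac{\theta_i-\theta_{i-1}}{\lambda(t_i)}. \tag{A.1}
$$

So the two profiles have the same kinks. For $t$ slightly larger than $t_1/2$, we have $V(2t)=2t\lambda(t)+\frac12(\theta_1-\theta_0)(2t-t_1)^2$. Hence

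$$
\frac1{\mathsf{PoA}(t)}-1=\frac{(\theta_1-\theta_0)(2t-t_1)^2}{4t\lambda(t)}.
$$

The profiles are therefore proportional on an interval inside their first piece. After rescaling, they agree on that whole piece. By (A.1) they then have the same slope on the next piece, and by induction they agree everywhere. ∎

## Appendix B. List of symbols

| Symbol | Meaning |
|---|---|
| $a_e,b_e$ | slope and free-flow time of an affine edge |
| $d$ | signature of a staircase |
| $d\preceq r$ | $d$ is a positive multiple of $Mr$ for a nonnegative integer matrix $M$ |
| $g\star_sm$ | profile $g$ with the pattern $m$ attached at $s$ |
| $m[J,K,\ell,U]$ | pattern with flat parts of lengths $J$ and $K$ at levels $1$ and $\ell$, rigid after $U$ |
| $\mathcal N$ | set of profiles of affine two-terminal networks |
| $\mathcal P^h,\ r_h$ | allowed paths and rate of commodity $h$ |
| $\mathsf{SC}^*,\ \widetilde{\mathsf{SC}}$ | equilibrium and optimum social costs |
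| $t_i,\ \theta_i$ | kinks and slopes of a profile |
| $V$ | minimum of the Beckmann potential |
| $X$ | set of feasible loads at demand $1$ |
| $z$ | average free-flow time at equilibrium |
| $\lambda,\ \lambda^{[s]}$ | profile and its rigid continuation after $s$ |
| $\sigma$ | slope of the rigid continuation |
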